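# THE SEPARATION THRESHOLD OF NORMALIZED SPECTRAL CLUSTERING FOR SPHERICAL GAUSSIAN MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral clustering rests on the premise that the first $K$ eigenvectors of a graph Laplacian nearly span the indicator vectors of the $K$ clusters. We determine the order of separation at which this holds for the normalized Gaussian-kernel Laplacian of a high-dimensional spherical Gaussian mixture. The answer depends on an algebraic invariant: the least degree $r$ at which polynomials can interpolate arbitrary values at the means. In dimension $F$, with unit variance and $F^{1+c}$ samples, the threshold is $(F/\log F)^{(r-1)/(4r)}$. We find it, with its logarithmic factors, for every polynomial sample size. Above the threshold, one explicit bandwidth gives vanishing clustering error. Below it, no bandwidth recovers the span of the indicators. For wide bandwidths, we also show that Gaussian noise replaces the missing eigenvectors and can cause a constant clustering error.

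**Index Terms**— Spectral clustering, Gaussian mixture models, Normalized Laplacian, Separation threshold, Polynomial interpolation

## 1. INTRODUCTION

Let $v_1,\dots,v_N\in\mathbb R^F$ be independent samples from a spherical Gaussian mixture model (GMM). The label $z_i$ equals $k\in[K]$ with probability $w_k>0$, and $v_i\sim\mathcal N(u_{z_i},\sigma^2I)$ given $z_i$. The *correct target clustering* $\mathscr C$ has classes $\mathscr C_k=\{i:z_i=k\}$. The *separation* is $\Delta:=\min_{k\ne l}\|u_k-u_l\|/\sigma$. Spectral clustering joins the samples by edges of weight $\exp(-\phi\|v_i-v_j\|^2)$, embeds them using $K$ Laplacian eigenvectors, and applies k-means.

Liu [1] studied this method by bounding the k-means distortion of $\mathscr C$ in the embedding and converting that bound into an error bound. For the unnormalized Laplacian and equidistant means, the stated sufficient separation has order $F^{1/4}$. An analogous result is sketched for the normalized Laplacian. This leaves a basic question open. How much separation does the method need when $\phi$ is chosen as well as possible?

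### 1.1. Main Contributions

We answer this question for the normalized Laplacian. Theorem 2 gives matching sufficient and necessary conditions for the distortion of $\mathscr C$ to vanish, and the necessary condition covers every $\phi>0$. The exponent of $F$ takes the values $0,\frac18,\frac16,\frac3{16},\dots$ when $N\ge F$, according to the configuration of the means.

Thus a separation polynomially smaller than $F^{1/4}$ gives vanishing clustering error for every configuration. However, any affine dependence among the means makes the threshold polynomial in $F$, and no polynomial number of samples removes this dependence. Theorem 9 describes the embedding below the threshold for wide bandwidths.

### 1.2. Notations

We fix $K\ge2$ and the weights, and let $F\to\infty$ with $\log N\asymp\log F$. The means and $\phi$ may depend on $F$. Positive constants $c,C$ may change from line to line. We write $\|\cdot\|$ for Euclidean and operator norms, $\circ$ for the entrywise product, and $\lambda_k$ for the $k$-th largest eigenvalue. Matrix error terms are in operator norm. The notation $a\ll b$ means $a/b\to0$, and "w.h.p." means with probability tending to one. Finally, $X=\Omega_P(a)$ means that $X>0$ w.h.p. and $a/X=O_P(1)$.

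## 2. RELATED WORK

### 2.1. Normalized Spectral Clustering

Let $a_{ij}=\exp(-\phi\|v_i-v_j\|^2)$ for $i\ne j$, and let $a_{ii}=0$ as in [2]. Put
$$d_i=\sum_ja_{ij},\qquad D=\mathrm{Diag}(d_i),\qquad M=D^{-1/2}AD^{-1/2}.$$
Let $B\in\mathbb R^{N\times K}$ contain orthonormal eigenvectors for the $K$ largest eigenvalues of $M$. The projected data matrix is $\hat V=[\hat v_1,\dots,\hat v_N]=B^TD^{-1/2}$. Its rows are the bottom eigenvectors of $L_{\rm rw}=I-D^{-1}A$ [3].

For a clustering $\mathscr C'$, let $\hat c_k$ be the degree-weighted centers, and let $\Pi_{\mathscr C'}$ project onto the span of the vectors $D^{1/2}\mathbf 1_{\mathscr C'_k}$. The distortion associated with the normalized cut is [4]
$$\mathcal D(\hat V,\mathscr C'):=\sum_k\sum_{i\in\mathscr C'_k}d_i\|\hat v_i-\hat c_k\|^2=K-\|\Pi_{\mathscr C'}B\|_{\rm F}^2. \tag{1}$$
We denote any minimizer over $K$-clusterings by $\mathscr C^{\rm opt}$, and abbreviate $\mathcal D=\mathcal D(\hat V,\mathscr C)$. Thus $\mathcal D\to0$ says exactly that the eigenvectors recover the span of the cluster indicators. When all classes are nonempty, which holds w.h.p.,
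$$\mathcal D\ge\|(I-BB^T)x\|^2\quad\text{for every unit }x\in\mathrm{range}(\Pi_{\mathscr C}). \tag{2}$$

**Definition 1** *The misclassification error distance $\mathrm{d_{ME}}$ between two $K$-clusterings is the fraction of samples on which they disagree, minimized over relabelings.*

### 2.2. Earlier Guarantees

For a fixed kernel, [5] proves convergence to a population operator, and [6] relates its eigenfunctions to mixture components. In high dimension, [7] describes the outlying eigenvectors when $N\asymp F$, $\phi\asymp1/F$ and $\Delta$ is bounded. Perturbation bounds for kernel matrices give sufficient conditions for clustering in [8–10]. These results do not determine the separation needed at the best bandwidth.

Methods based on the singular value decomposition of the data behave differently [11, 12]. In particular, the method of [11] weights singular vectors by singular values and allows collinear means. For two symmetric components, $\Delta^4\gg1+F/N$ is the minimax condition for vanishing error [13].

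We use three known ideas. Eigenvalues of a nearly flat kernel matrix are grouped by polynomial degree [14]. The Gaussian kernel has an explicit spectrum under a Gaussian law [15]. High-dimensional samples contain hubs, which are unusually close to many other points [16].

### 2.3. Norms of Random Matrices

The next lemma is a variant of the decoupling bounds in [17, 18].

**Lemma 1** *Let $\xi_1,\dots,\xi_N$ be i.i.d., and let $\psi$ be a bounded symmetric kernel with integral operator $T_\psi$ on $L^2$ of their law. Let $\Psi$ have off-diagonal entries $\psi(\xi_i,\xi_j)$ and zero diagonal. With $L=\mathbb E\max_i\sum_j\Psi_{ij}^2$,*
$$\mathbb E\|\Psi\|\le C\big(N\|T_\psi\|+\sqrt{L\log N}\big).$$

**Proof** Suppose $X$ has $m\le N$ i.i.d. rows in a Hilbert space, with second-moment operator $\Sigma$. Rudelson's inequality [19, Theorem 5.48], which does not depend on the ambient dimension, gives
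$$\mathbb E\|X\|^2\le2m\|\Sigma\|+C\log N\,\mathbb E\max_i\|X_i\|^2.$$
The matrix $\Psi$ is four times the average of its blocks $\Psi_{I,I^c}$ over $I\subset[N]$, so it suffices to bound one block. Apply the inequality to its rows, given $(\xi_j)_{j\notin I}$. The resulting $\Sigma$ is the Gram matrix of the i.i.d. functions $\psi(\cdot,\xi_j)$, whose second-moment operator is $T_\psi^2$. Apply the inequality again to these functions. Jensen's inequality gives $|I|\,\mathbb E\max_{j\notin I}\|\psi(\cdot,\xi_j)\|_{L^2}^2\le L$, which completes the proof. ∎

For an $N\times n$ standard Gaussian matrix $\Xi$, define
$$W=\frac{\Xi\Xi^T-nI}{N+2\sqrt{Nn}}. \tag{3}$$
As $N,n\to\infty$, both $\|W\|$ and each fixed $\lambda_k(W)$ tend to $1$ in probability. For any $\eta\to0$, only $o_P(N)$ eigenvalues exceed $1-\eta$. These facts follow along subsequences from the extreme singular value bounds [19] and the Marchenko–Pastur and semicircle laws [20, 21].

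## 3. THE MAIN THEOREM

**Definition 2** *A shape is a fixed list $p_1,\dots,p_K$ that affinely spans $\mathbb R^q$ and has minimum pairwise distance one. The means have this shape if they are an isometric image of $\sigma\Delta p_1,\dots,\sigma\Delta p_K$. Let*
$$\mathcal P_m=\{(P(p_1),\dots,P(p_K)):P\text{ a polynomial of degree at most }m\}.$$
*The interpolation degree of the shape is $r=\min\{m:\mathcal P_m=\mathbb R^K\}$.*

The spaces $\mathcal P_m$ increase strictly until they fill $\mathbb R^K$. Hence $1\le r\le K-1$. We have $r=1$ exactly for affinely independent means, and $r=K-1$ exactly for collinear means. Put $\ell=\log(2+N/F)$ and
$$\Delta_r=\left[\Big(1+\frac FN\Big)\Big(\frac{F\log N}{\ell^2}\Big)^{r-1}\right]^{1/(4r)},\qquad \phi_*=\frac{c_0\,\ell}{\sigma^2\sqrt{F\log N}}. \tag{4}$$
Here $c_0>0$ is a sufficiently small constant, depending only on the bounds for $\log N/\log F$.

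**Theorem 2** *Suppose the means have a shape of interpolation degree $r$, and $\Delta\to\infty$.*

*(i) If $\Delta\gg\Delta_r$ and $\phi=\phi_*$, then $\mathcal D\to0$ and $\mathrm{d_{ME}}(\mathscr C,\mathscr C^{\rm opt})\to0$ in probability.*

*(ii) If $\Delta\ll\Delta_r$, then*
$$\liminf_{F\to\infty}\ \inf_{\phi>0}\ \mathbb E\,\mathcal D>0.$$

*Moreover, the conclusion of (i) holds for arbitrary means, with no fixed shape, whenever $\Delta\gg\Delta_{K-1}$ and $\phi=\phi_*$.*

**Remark 1** *For $N\ge F^{1+c}$, the theorem gives the following thresholds. The last is also the worst case over all configurations.*

| Means | $r$ | Order of $\Delta_r$ |
|---|---|---|
| Affinely independent | $1$ | $1$ |
| Three on a line, or the vertices of a square | $2$ | $(F/\log F)^{1/8}$ |
| Four on a line, or the vertices of a cube | $3$ | $(F/\log F)^{1/6}$ |
| $K$ on a line | $K-1$ | $(F/\log F)^{(K-2)/(4K-4)}$ |

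*For the equidistant means considered in [1], $\Delta^4\gg1+F/N$ suffices.*

**Remark 2** *The choice $\phi_*$ does not depend on the means. In (ii), $\phi$ is deterministic but may depend on all model parameters. Part (ii) concerns the distortion, and a nonvanishing distortion need not force k-means to err. Section 5 gives a case where it provably does.*

## 4. PROOF OF THE MAIN THEOREM

Take $\sigma=1$. After a rigid motion, the means lie in the first $q$ coordinates, with $u_k=\Delta p_k$ for a fixed shape. For arbitrary means take $q=K-1$. Let $n=F-q$ and write
$$v_i=(y_i,\xi_i),\qquad y_i=u_{z_i}+\zeta_i,$$
where $\zeta_i\in\mathbb R^q$ and $\xi_i\in\mathbb R^n$ are independent standard Gaussian vectors. Let $\Xi$ have rows $\xi_i$. Define
$$\rho=\frac{2\phi}{1+2\phi},\quad \beta=\rho\sqrt n,\quad b=\beta\sqrt{\log N},\quad \theta=\phi\Delta^2,\quad \nu=\rho+\frac{2\beta}{\sqrt N}.$$
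Except in Lemma 8 and the case that uses it, we will have $\beta\le\sqrt{\log N}$. Then $\beta^2\le b$, $\rho\asymp\phi$, and
$$\theta^r/\nu\asymp(b/\ell)^{r-1}(\Delta/\Delta_r)^{2r}. \tag{5}$$

The proof compares the weakest cluster eigenvalue, of order $\theta^r$, with the noise level $\nu$. For $r\ge2$, increasing $\phi$ improves this ratio until $b\asymp\ell$. Beyond that point, hubs create larger noise eigenvalues.

Multiplying $A$ by a constant changes neither $M$ nor (1). We may therefore write $a_{ij}=\Gamma_{ij}\kappa_{ij}$ for $i\ne j$, where
$$\Gamma_{ij}=e^{-\phi\|y_i-y_j\|^2},\qquad \kappa_{ij}=(1+4\phi)^{n/2}e^{-\phi\|\xi_i-\xi_j\|^2}.$$
Gaussian integration gives
$$h_i:=\mathbb E[\kappa_{ij}\mid\xi_i]=(1+\rho)^{n/2}e^{-\rho\|\xi_i\|^2/2},\qquad
\frac{\mathbb E[\kappa_{ij}^2\mid\xi_i]}{h_i^2}=\frac{e^{\rho^2\|\xi_i\|^2/(1+\rho)}}{(1-\rho^2)^{n/2}}. \tag{6}$$
For each fixed real $p$, it also gives
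$$\mathbb E\kappa_{ij}^p=e^{(1+O(\rho))p(p-1)\beta^2},\quad \mathbb Eh_i^p=e^{(1+O(\rho))p(p-1)\beta^2/4},\quad \mathbb E\frac{\kappa_{ij}^2}{h_i}=e^{(3/2+O(\rho))\beta^2}. \tag{7}$$
Reweighting the law of $\xi_j$ by $\kappa_{ij}/h_i$ produces $\mathcal N(\rho\xi_i,(1-\rho)I)$. This is an Ornstein–Uhlenbeck transition with stationary law $\mathcal N(0,(1+\rho)^{-1}I)$. Its eigenvalue on Hermite polynomials of degree $m$ is $\rho^m$.

Let $s_i=(n-\|\xi_i\|^2)/\sqrt n$ and $t_{ij}=\langle\xi_i,\xi_j\rangle/\sqrt n$ for $i\ne j$. Let $\mathcal G$ be the event that all $|s_i|$, $|t_{ij}|$ and $\|\zeta_i\|$ are at most $C_0\sqrt{\log N}$. It holds w.h.p. for a large constant $C_0$. On $\mathcal G$, expanding the logarithms gives
$$\log h_i=\frac{\beta s_i}2-\frac{\beta^2}4+O(\rho b),\qquad \log\frac{\kappa_{ij}}{h_ih_j}=\beta t_{ij}-\frac{\beta^2}2+O(\rho b). \tag{8}$$
Both expressions are $O(b)$, and $\rho b=o(\min\{1,\beta^2\})$.

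### 4.1. Bounding the Noise Matrix

In Sections 4.1–4.3, assume $b\le2c_0\ell+O(1)$. This includes all $\phi\le\phi_*$. We choose $c_0$ so that each factor $e^{Cb}$ in these sections is $O(\min\{(2+N/F)^{1/2},F^{1/4}\})$. In particular,
$$e^{Cb}\beta/\sqrt N=O(\nu),\qquad e^{Cb}\rho=o(1),\qquad e^{Cb}=o(N). \tag{9}$$
Let $H=\mathrm{Diag}(h_i)$. Let $\Psi$ have zero diagonal and off-diagonal entries $(\kappa_{ij}-h_ih_j)/\sqrt{h_ih_j}$.

**Lemma 3** *We have $\|\Psi\|+\|H^{-1/2}\Psi\|=O_P(N\nu)$. If $b\to0$, then $\Psi/N=\nu W+o_P(\nu)$.*

**Proof** Let $G$ be the off-diagonal part of $\Xi\Xi^T$, and write
$$\Psi=\rho(1+\rho)H^{1/2}GH^{1/2}+\Psi_2.$$
On $\mathcal G$, $G=\Xi\Xi^T-nI+O(\sqrt{n\log N})$. By (3), (8) and (9), the first term satisfies the claims if $b\to0$ or $N\le n$.

For $N>n$, write $\xi_i=\|\xi_i\|g_i/\|g_i\|$, with standard Gaussian $g_i$ independent of the norms. The ratios $\|\xi_i\|/\|g_i\|$ tend to one uniformly. Conditional on the norms, Chevet's inequality gives $\mathbb E\|H^{1/2}[g_1,\dots,g_N]^T\|\le\sqrt{\operatorname{tr}H}+\sqrt{n\|H\|}$. Thus $\|H^{1/2}\Xi\|^2$ and $\|\Xi\|^2$ are $O_P(N+ne^{Cb})=O_P(N)$. Removing the diagonal costs $O(ne^{Cb})=O(N)$. This settles the first term.

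The kernel $\psi_2$ of $\Psi_2$ is the symmetrized Ornstein–Uhlenbeck kernel with degrees zero and one removed. Hence $\|T_{\psi_2}\|=\rho^2$. On pairs satisfying the bounds in $\mathcal G$, (8) yields
$$|\psi_2(\xi_i,\xi_j)|\le C\beta^2(1+t_{ij}^2)e^{Cb}.$$
If $\beta\le1/N$, this entrywise bound gives $\|\Psi_2\|\le C\beta\log N=o(N\nu)$, which suffices.

Otherwise, set $\psi_2$ to zero on the remaining pairs. By (7), $\|\psi_2\|_{L^4}\le N^C$ with $C$ independent of $C_0$. For large $C_0$, Hölder's inequality shows that this truncation changes the operator by at most $\rho^2$. Given $\xi_i$, the truncated variables $1+t_{ij}^4$ are independent, have bounded means, and are $O(\log^2N)$. Hoeffding's inequality therefore gives $L\le CN\beta^4e^{Cb}$ in Lemma 1. Consequently
$$\|\Psi_2\|/N=O_P\big(\rho^2+be^{Cb}\beta/\sqrt N\big).$$
This is $o_P(\nu)$ if $b\to0$. By (9), it is always $O_P(\nu)$, even after multiplication by $\|H^{-1/2}\|\le e^{Cb}$. ∎

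### 4.2. Spectral Properties of the Reference Matrix

Define the $K\times K$ reference matrix $S$ by $S_{kl}=e^{-\phi\|u_k-u_l\|^2}$. We use the feature map
$$\Phi(y)=e^{-\phi\|y\|^2}\Big(\sqrt{(2\phi)^{|\alpha|}/\alpha!}\;y^\alpha\Big)_{\alpha\in\mathbb N_0^q}.$$
It satisfies $\langle\Phi(y),\Phi(y')\rangle=e^{-\phi\|y-y'\|^2}$. Its first and second derivatives therefore have norms $O(\sqrt\phi)$ and $O(\phi)$. Let $\bar\Phi$ have rows $\Phi(u_k)$, so that $S=\bar\Phi\bar\Phi^T$.

**Lemma 4** *For a fixed shape, $\lambda_K(S)\asymp\min\{1,\theta\}^r$. For arbitrary means, $\lambda_K(S)\ge c\min\{1,\theta\}^{K-1}$.*

**Proof** Fix $k$ and translate $u_k$ to zero. For a fixed shape, some polynomial $P$ of degree at most $r$ satisfies $P(u_l)=\delta_{kl}$ and has coefficients $|P_\alpha|\le C\Delta^{-|\alpha|}$. Then $e^{-\phi\|y\|^2}P(y)=\langle a,\Phi(y)\rangle$ with $\|a\|^2\le C\max\{1,\theta^{-r}\}$. For any $\epsilon\in\mathbb R^K$,
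$$\epsilon_k^2=\langle a,\bar\Phi^T\epsilon\rangle^2\le\|a\|^2\,\epsilon^TS\epsilon.$$
Summing over $k$ proves the lower bound. For arbitrary means, use $P(y)=\prod_{l\ne k}(1-\langle y,u_l\rangle/\|u_l\|^2)$, of degree $K-1$.

For the upper bound, we may assume $\theta\le1$. Take a fixed unit vector $\epsilon\perp\mathcal P_{r-1}$. The vector $(\epsilon_ke^{\phi\|u_k\|^2})_k$ annihilates the columns of $\bar\Phi$ with $|\alpha|<r$. The other columns have total squared norm $O(\theta^r)$. ∎

Let $Z\in\{0,1\}^{N\times K}$ be the membership matrix and $Q=(NHD^{-1})^{1/2}$. Let $Y$ have rows $N^{-1/2}Q_{ii}\sqrt{h_i}\,\Phi(y_i)$. The definitions give the exact identity
$$M=YY^T+E,\qquad E=N^{-1}Q(\Gamma\circ\Psi-H)Q. \tag{10}$$

**Lemma 5** *Let $\mu_k=\sum_lw_lS_{kl}\in[w_k,1]$. Then $d_i=Nh_i(\mu_{z_i}+o_P(1))$ uniformly in $i$.*

*Suppose further that the shape is fixed, $b=O(1)$, $\theta\to0$ and $1\ll\Delta^4\ll NF$. Then*
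$$M':=M+\frac I{N-1}=YY^T+\frac\Psi N+o_P(\nu),\qquad Y=\tilde R\bar\Phi+o_P(\sqrt\nu), \tag{11}$$
*where $\tilde R=N^{-1/2}H^{1/2}Z+o_P(1)$.*

**Proof** Given $v_i$, the variables $a_{ij}/h_i$ are i.i.d., with mean $\mu_{z_i}+O(\sqrt\phi(1+\|\zeta_i\|))$. By (7) and Hölder's inequality, their unconditional fourth moment is at most $e^{C\beta^2}$. The centered average thus has fourth moment $O(e^{C\beta^2}/N^2)=o(1/N)$. A union bound proves the first claim.

Under the further assumptions, $Q=I+o_P(1)$ and $\max_i\|\Phi(y_i)-\Phi(0)\|=o_P(1)$. Entrywise multiplication by a matrix $(\langle f_i,g_j\rangle)$ multiplies the operator norm by at most $\max_i\|f_i\|\max_j\|g_j\|$. Hence $\Gamma\circ\Psi=\Psi+o_P(N\nu)$. On $\mathcal G$, (8) gives $h_i^2/d_i=(1+O(b+\theta))/(N-1)$. Since $(b+\theta)/N=o(\nu)$, the formula for $M'$ follows.

The shape affinely spans $\mathbb R^q$, so we can write $\zeta_i=\sum_k\eta_{ik}u_k$ with $\sum_k\eta_{ik}=0$ and $|\eta_{ik}|\le C\|\zeta_i\|/\Delta$. Taylor expansion at $u_{z_i}$ gives
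$$\Phi(y_i)=\sum_k(Z_{ik}+\eta_{ik})\Phi(u_k)+O\big(\phi(\Delta\|\zeta_i\|+\|\zeta_i\|^2)\big).$$
Take $\tilde R=N^{-1/2}QH^{1/2}(Z+\eta)$. Since $h_i$ has mean one and is independent of $\zeta_i$, the squared error in $Y$ is $O_P(\phi\theta)=o_P(\nu)$. ∎

### 4.3. Bounding the Distortion and the Clustering Error

**Lemma 6** *If $\phi\le\phi_*$ and $\lambda_K(S)\gg\nu+1/N$, then $\mathcal D$ and $\mathrm{d_{ME}}(\mathscr C,\mathscr C^{\rm opt})$ tend to zero in probability.*

**Proof** Entrywise multiplication by $\Gamma$ is a contraction. Lemmas 3 and 5 therefore give
$$\|E\|+\|H^{-1/2}E\|=O_P(\nu+e^{Cb}/N)=O_P(\nu+1/N).$$
The last step is immediate for $b\le1$ and follows from (9) for $b>1$.

Write $Y=R\bar\Phi+Y'$ with $R=N^{-1/2}QH^{1/2}Z$. The Lipschitz bound on $\Phi$ gives $\|Y'\|^2+\|H^{-1/2}Y'\|^2=O_P(\phi)$. By (7) and Chebyshev's inequality, $N^{-1}\sum_{i\in\mathscr C_k}h_i\to w_k$. Thus $R^TR=\mathrm{Diag}(w_k/\mu_k)+o_P(1)$. Weyl's inequality now gives $\lambda_K(M)\ge c\lambda_K(S)$ w.h.p.

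Let $MB=B\Lambda$. By (10),
$$B=YY^TB\Lambda^{-1}+EB\Lambda^{-1}.$$
A column $x$ of $B$ with eigenvalue $\lambda$ satisfies $\|Y^Tx\|^2=\lambda-x^TEx\le2\lambda$ w.h.p. Hence $\|Y^TB\Lambda^{-1}\|=O_P(\lambda_K(S)^{-1/2})$. With $T=\bar\Phi Y^TB\Lambda^{-1}$, it follows that
$$\|B-RT\|+\|H^{-1/2}(B-RT)\|=o_P(1).$$
Since $B^TB=I$, both $T$ and $T^{-1}$ are bounded w.h.p. The points $\tau_k=T_{k,\cdot}^T/\mu_k$ are therefore separated by a constant. Using $Q_{ii}^2=1/\mu_{z_i}+o_P(1)$, we obtain
$$\frac1N\sum_i(1+h_i)\|N\hat v_i-\tau_{z_i}\|^2=o_P(1). \tag{12}$$

The weighted part of (12) gives $\mathcal D=o_P(1)$, so $\mathscr C^{\rm opt}$ also has distortion $o_P(1)$. Each true class has total degree at least $cN^2$. Thus each $\tau_k$ is within $o_P(1)$ of $N$ times a center of $\mathscr C^{\rm opt}$, and these $K$ centers are distinct. An optimal clustering assigns every point to a nearest center. The unweighted part of (12) then shows that only $o_P(N)$ points are misclassified. ∎

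### 4.4. Eigenvalues Created by the Noise

In this section the shape is fixed and $1\le\Delta^2\le\sqrt F/\log N$. Whenever $\beta\le\sqrt{\log N}$, this implies $\theta\le\beta$, $\theta\to0$, and $\Gamma_{ij}=1-o(1)$ uniformly on $\mathcal G$.

**Lemma 7** *Suppose $b\ge c$ and $\beta\le0.56\sqrt{\log N}$. With $h_*=e^{0.99b-\beta^2/4}\ge1$,*
$$\lambda_K(M)=\Omega_P\big(\rho+\beta\sqrt{h_*/N}\big).$$

**Proof** Call $i$ a hub if $1.98\le s_i/\sqrt{\log N}\le2$. By chi-square moderate deviations, this has probability $N^{-0.9801+o(1)}$. Thus the first $K$ hubs occur in the first half of the sample w.h.p. Condition on their indices and data, and rename them $1,\dots,K$. The other samples remain independent, each with law at most twice the original law. The second half $J$ is unaffected.

The hub directions are independent and uniform, so $t_{kl}=O_P(1)$. By (8),
$$h_*/2\le h_k\le2N^{0.56},\qquad \kappa_{kl}=O_P(h_kh_l).$$
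For a unit vector $\alpha\in\mathbb R^K$, let $\omega=n^{-1/2}\sum_k\alpha_k\xi_k$, so $\|\omega\|=1+o_P(1)$. Define
$$f_k=\alpha_k\sqrt{Nh_*}/h_k\quad(k\in[K]),\qquad f_i=\langle\xi_i,\omega\rangle\quad(i\in J),$$
and set $f=0$ elsewhere. The estimates below concern quadratic forms in a fixed number of variables, so they are uniform in $\alpha$.

Markov's inequality gives $d_k=O_P(Nh_k)$. For $i\in J$,
$$\mathbb E[d_if_i^2]\le CN+C(1+\beta^2)\sum_kh_k=O(N).$$
Hence $f^TDf=O_P(N^2)$. We split $f^TAf$ into three parts.

- Edges between hubs contribute $O_P(Nh_*)$.
- For $i\in J$, the variable $a_{ki}f_i/h_k$ has mean $\beta(\alpha_k+o(1))$. By (6), its second moment is at most $C(1+\beta^2)e^{3\beta^2/2}=O(\sqrt N)$. Edges between hubs and $J$ therefore contribute $(1+o_P(1))N^{3/2}\beta\sqrt{h_*}$.
- Edges within $J$ form a U-statistic with mean $(1+o(1))N^2\rho/4$. We have $|\mathbb E[a_{ij}f_if_j\mid v_i]|\le\rho h_if_i^2$. By (7), the standard deviation is $O(N^{3/2}\rho e^{\beta^2/4}+Ne^{\beta^2})$.

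These moment bounds use the fact that reweighting by $h_i^2$ or $\kappa_{ij}^2$ gives a Gaussian law with covariance at most $I$. Since $e^{\beta^2}\le N^{0.32}$, $h_*\le N^{0.56}$ and $\beta\ge c/\sqrt{\log N}$, all the errors are negligible. Thus
$$f^TAf\ge cN^2\big(\rho+\beta\sqrt{h_*/N}\big)$$
w.h.p. The min–max principle completes the proof. ∎

**Lemma 8** *If $\beta\ge0.56\sqrt{\log N}$, with no upper restriction on $\phi$, then $\liminf\mathbb E\mathcal D>0$.*

**Proof** We first show that $\lambda_K(M)\to1$ in probability. Start with $\beta=0.56\sqrt{\log N}$, and split $[N]$ into $K$ nearly equal blocks. Each block has $N^{0.7975+o(1)}$ points with $0.9\le s_i/\sqrt{\log N}\le1$ w.h.p. Call two such points in a block *close* if $t_{ij}\ge1.78\sqrt{\log N}$.

Given the norms, these events are pairwise independent by rotation invariance. Each has probability $N^{-1.5842+o(1)}$. Chebyshev's inequality gives $N^{0.0108+o(1)}$ close pairs in every block w.h.p. By (8), a close pair satisfies
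$$\kappa_{ij}\ge N^{1.0136-o(1)}\max\{h_i,h_j\}.$$
Given only $\xi_i$ and $\xi_j$, the probability that $\sum_{m\ne i,j}\kappa_{im}>N^{1.005}h_i$ is at most $N^{-0.005}$. The expected number of close pairs with such an endpoint is therefore at most $N^{0.0058+o(1)}$. So every block contains a pair with
$$a_{ij}\ge(1-o(1))\max\{d_i,d_j\}. \tag{13}$$
These points are mutual nearest neighbors. Their ratios $a_{ij}/d_i$ and $a_{ij}/d_j$ increase with $\phi$, so (13) persists for all larger $\phi$. On the span of the indicators of the $K$ pairs, $f^T(D-A)f=o(f^TDf)$. Hence $\lambda_K(M)\to1$.

Let $\chi=\sum_{z_i\ne z_j}a_{ij}/\sum_{i,j}a_{ij}$ be the share of edge weight between classes. Apply (2) to the normalized vectors $D^{1/2}\mathbf 1_{\mathscr C_k}$. Since $0\preceq I-M\preceq2I$, we get
$$\chi\le1-\lambda_K(M)+2\mathcal D.$$
It remains to show that $\mathbb E\chi\ge c$.

On $\mathcal G\cap\{z_1=z_2\}$, shift $z_1$ cyclically to the next label and replace $\xi_1$ by
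$$(1+\varepsilon)\xi_1+2\varepsilon\xi_2,\qquad \varepsilon=C_1(\Delta^2+\log N)/n.$$
Keep all other variables, including $\zeta_1$, fixed. This decreases $\|\xi_1-\xi_2\|^2$ by $(2+o(1))\varepsilon n$. It increases every $\|\xi_1-\xi_j\|^2$ with $j\ge3$ by $(2+o(1))\varepsilon n$. For large $C_1$, these changes dominate those of $\|y_1-y_j\|^2$. Thus $a_{12}/\sum_{i,j}a_{ij}$ increases, whatever the value of $\phi$.

The map is injective. Its density ratio times its Jacobian is at least
$$w_{\min}\exp\big(-C\varepsilon\sqrt{n\log N}-C\varepsilon^2n\big)\ge w_{\min}/2,$$
where $w_{\min}=\min_kw_k$. A change of variables and exchangeability give $\mathbb E\chi\ge\frac12w_{\min}\mathbb E[(1-\chi)\mathbf 1_{\mathcal G}]$. Therefore $\mathbb E\chi\ge c$. ∎

### 4.5. Proof of the Main Theorem

**Proof of Theorem 2** At $\phi=\phi_*$ we have $b\asymp\ell$ and $1/N\ll\nu\ll1$. By (5) and Lemma 4, $\Delta\gg\Delta_r$ implies $\lambda_K(S)\gg\nu$. Lemma 6 proves (i). The same argument with $r=K-1$ covers arbitrary means.

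For (ii), note that $\Delta_r^4\le CF\log N/\min\{F,N\}^{1/r}$, so Section 4.4 applies. Consider any sequence of bandwidths. By passing to subsequences, it suffices to treat three cases.

*Case 1: $b$ has a finite limit.* By (5), $\theta^r=o(\nu)$. Lemmas 3 and 5 give $M'\succeq-O_P(\nu)I$. Also $\lambda_K(M')=\Omega_P(\nu)$. This follows from (3), Lemma 3 and (11) if $b\to0$, and from Lemma 7 otherwise.

Choose a unit vector $x\in\mathrm{range}(\tilde R)$ such that $\tilde R^Tx$ is a bottom eigenvector of $S$. Lemma 4 and (11) give $\|Y^Tx\|^2=o_P(\nu)$. The variables $\kappa_{ij}-h_ih_j$ are centered, uncorrelated over distinct unordered pairs, and independent of the labels. By (7), their variance is $O(\beta^2)$. Therefore
$$N^{-2}Z^TH^{1/2}\Psi H^{1/2}Z=O_P(\beta/N)=o_P(\nu).$$
It follows that $x^TM'x=o_P(\nu)$. With $\delta=\|(I-BB^T)x\|^2$, we have
$$o_P(\nu)=x^TM'x\ge(1-\delta)\lambda_K(M')-\delta\,O_P(\nu).$$
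Thus $\delta=\Omega_P(1)$. By Lemma 5, $x$ is within $o_P(1)$ of $\mathrm{range}(\Pi_{\mathscr C})$. Now (2) gives $\mathcal D=\Omega_P(1)$.

*Case 2: $b\to\infty$ and $\beta\le0.56\sqrt{\log N}$.* Given $\xi_i$ with $|s_i|\le C_0\sqrt{\log N}$, the nonnegative variables $\kappa_{ij}/h_i$ have mean one and second moment at most $\sqrt N$. Their average falls below $1/2$ with probability at most $e^{-c\sqrt N}$. Hence $d_i\ge Nh_i/3$ for all $i$ w.h.p.

Take a fixed unit vector $\epsilon\perp\mathcal P_{r-1}$, and set $f_j=\epsilon_ke^{\rho\|u_k\|^2/2}/w_k$ when $z_j=k$. Then
$$g(y):=\mathbb E[\Gamma_{ij}f_j\mid y_i=y]=(1+2\phi)^{-q/2}e^{-\rho\|y\|^2/2}\sum_k\epsilon_ke^{\rho\langle y,u_k\rangle}.$$
The Taylor terms of degree below $r$ cancel in the sum. Thus $|g(y)|\le C(\rho\Delta\|y\|)^r$ and $\mathbb Eg(y_i)^2=O(\theta^{2r})$.

Let $\bar f=\mathbb Ef_j$ and $\eta=N^{-1}\sum_jf_j-\bar f=O_P(N^{-1/2})$. Then
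$$[A(f-\eta\mathbf 1)]_i=\sum_{j\ne i}\big\{(a_{ij}-h_i)f_j+h_i\bar f\big\}-\eta\sum_{j\ne i}(a_{ij}-h_i)+O(h_i). \tag{14}$$
Given $v_i$, the terms in braces are independent with mean $h_ig(y_i)$. By (7) and $\theta\le\beta$,
$$U:=\mathbb E\frac{(a_{ij}-h_i)^2}{h_i}\le2\Big(\mathbb E\frac{\kappa_{ij}^2}{h_i}-1\Big)+C\theta^2\le C\beta^2e^{3\beta^2/2}.$$
Use the conditional variance for the first sum in (14), and Cauchy–Schwarz for the second. This gives
$$\sum_i\frac{[A(f-\eta\mathbf 1)]_i^2}{Nh_i}=O_P(N^2\theta^{2r}+NU+1).$$
The vector $D^{1/2}(f-\eta\mathbf 1)$ lies in $\mathrm{range}(\Pi_{\mathscr C})$. Its norm is at least $cN$ w.h.p., since $N^{-1}\sum_{i\in\mathscr C_k}h_i\to w_k$ by (7). Its normalization $x$ therefore satisfies
$$\|Mx\|=O_P\big(\theta^r+\beta e^{3\beta^2/4}/\sqrt N\big). \tag{15}$$

We compare (15) with Lemma 7. Since $\beta^2\le0.56b$,
$$\sqrt{h_*}\ge e^{3\beta^2/4+0.005b},\qquad \sqrt{h_*}\ge e^{0.4b}.$$
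The second term of (15) is thus $o_P(\lambda_K(M))$. For the first term, (5) gives $\theta^r=o((b/\ell)^{r-1}\nu)$. If $b\le3\ell$, this is $o(\nu)$. If $b>3\ell$, then $\nu\le C\beta e^{b/6}/\sqrt N$ and $(b/\ell)^{r-1}\le Ce^{b/6}$. In both situations $\theta^r=o_P(\lambda_K(M))$.

Consequently $\|B^Tx\|\le\|Mx\|/\lambda_K(M)=o_P(1)$, and (2) gives $\mathcal D\ge1-o_P(1)$.

*Case 3: $\beta\ge0.56\sqrt{\log N}$.* Apply Lemma 8. ∎

### 4.6. Discussion about the Median Bandwidth

A common rule takes $1/\phi$ proportional to the median squared distance. When $\Delta^2=O(F)$, this median has order $F$. Suppose $\phi\asymp1/F$ and $N\ge F$, so that $\nu\asymp1/F$. Lemma 6 and the argument of Case 1 show that the threshold for $\mathcal D\to0$ is then
$$\Delta\asymp F^{(r-1)/(2r)}.$$
Up to logarithms, this is the square of the optimal threshold.

## 5. EXTENSIONS

For wide bandwidths we can describe the whole embedding. We keep $\sigma=1$ and write $K_m=\dim\mathcal P_m$.

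**Theorem 9** *Suppose the shape is fixed, $1\ll\Delta^4\ll NF$, and $\phi\sqrt{F\log N}\to0$. Assume $\theta^{m+1}\ll\nu\ll\theta^m$ for some $1\le m<r$. Then the following limits hold in probability.*

*(i) The ratio $\lambda_k(M')/\nu$ tends to infinity for $k\le K_m$, and to one for each fixed $k>K_m$.*

*(ii) After a rotation of the embedding, the empirical law of $(z_i,\sqrt{\operatorname{tr}D}\,\hat v_i)$ converges, with second moments, to the law of $(z,\tau_z,g)$. Here $z\sim w$, the coordinates of $k\mapsto\tau_k$ form an $L^2(w)$-orthonormal basis of $\mathcal P_m$, and $g\sim\mathcal N(0,I_{K-K_m})$ is independent of $z$. In particular, $\mathcal D\to K-K_m$.*

**Proof** Up to a row scaling that tends to $I$, the columns of $\bar\Phi$ with $|\alpha|\le m$ span $\mathcal P_m$. Their nonzero singular values are at least $c\theta^{m/2}$. The other columns have total squared norm $O(\theta^{m+1})=o(\nu)$.

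Let $Y_1$ be the best rank-$K_m$ approximation of $Y$. By (11), its nonzero singular values are at least $c\theta^{m/2}$ w.h.p., and its range is within $o_P(1)$ of $Z\mathcal P_m$. Lemma 3 gives
$$M'=Y_1Y_1^T+\nu W+o_P(\nu).$$
Weyl's inequalities prove (i). By the Davis–Kahan theorem [22], the first $K_m$ eigenvectors span $Z\mathcal P_m$ up to $o_P(1)$.

Let $x$ be a later column of $B$. Its projection onto $\mathrm{range}(Y_1)^\perp$ is $x+o_P(1)$. Pairing the eigenvalue equation with this projection gives $x^TWx\to1$. For a slowly vanishing $\eta$, $x$ is therefore within $o_P(1)$ of the spectral subspace of $W$ above $1-\eta$.

That subspace has dimension $p=o_P(N)$. Given $p$, it is uniformly distributed and independent of the labels. We may represent it as the column space of an $N\times p$ Gaussian matrix with rows $g_i$. For each Lipschitz function $\varphi$, symmetrization and contraction give
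$$\sup_{\|a\|=1}\Big|\frac1N\sum_{i\in\mathscr C_k}\varphi(\langle g_i,a\rangle)-w_k\,\mathbb E\varphi(\mathcal N(0,1))\Big|=O_P(\sqrt{p/N}).$$
Also $N^{-1}\sum_ig_ig_i^T=I+o_P(1)$. Applying this to sines and cosines of linear combinations of the later eigenvectors gives their joint Gaussian limit in each class. Second moments converge because $B^TB=I$. Finally, all degrees are equal up to a factor $1+o_P(1)$, which proves (ii). ∎

Thus the number of eigenvalues standing above the noise is $K_m$, rather than the number of clusters.

**Corollary 10** *Consider three equally weighted, equally spaced means on a line. Suppose $1+F/N\ll\Delta^4\ll NF$, $\phi\sqrt{F\log N}\to0$, and $\phi\Delta^4\ll1+\sqrt{F/N}$. Then $\mathrm{d_{ME}}(\mathscr C,\mathscr C^{\rm opt})\ge c$ w.h.p.*

**Proof** Theorem 9 applies with $m=1$. The limiting embedding is $(1,\sqrt{3/2}\,z,g)$, with $z$ uniform on $\{-1,0,1\}$. The target clustering has limiting distortion $1$. Keep the class $z=-1$, and split the union of the other two by the sign of $g$. This clustering has limiting distortion $5/4-4/(3\pi)<0.83$.

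Since the degrees are nearly equal, (1) shows that relabeling a small fraction $\delta$ of the target clustering changes its distortion by $O(\sqrt\delta)$. An optimal clustering must therefore differ from $\mathscr C$ on a constant fraction of the samples. ∎

For this mixture with $N\ge F$, a bandwidth $\phi\asymp1/F$ gives constant error throughout $1\ll\Delta\ll F^{1/4}$. The choice $\phi_*$ gives vanishing error above $F^{1/8}$, up to the logarithmic factor in (4).

Our results assume a common variance, a fixed number of components and a Gaussian kernel without self-loops. The last convention matters at $\phi_*$, where a unit diagonal would dominate the degrees. We have not determined the threshold for unequal variances or other kernels.
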